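\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\Opt{\mathrm{Opt}}
\def\eopt{\epsilon_{\mathrm{opt}}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\def\conv{\operatorname{conv}}

\title{A Nearly Tight Lower Bound for Saddle Point Problems\\ with a Low-Dimensional Dual Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex-concave problem with few dual variables can be solved by running a cutting plane method in the dual space, solving the inner problems inexactly, and recovering a primal point from an accuracy certificate. With $n$ dual variables and inner condition number $\kappa$, the best known total cost is $n+\sqrt{n\kappa}$ oracle calls, up to logarithms. The cutting plane method alone needs about $n$ calls and one inner solve about $\sqrt\kappa$, so one may hope to pay only the sum. We prove that this is impossible. For $\kappa\geq n$, every deterministic method needs $\sqrt{n\kappa}\cdot 2^{-O(\sqrt{\log\kappa})}$ calls. The bound holds for every local oracle, including one that reports higher derivatives, and for functions that are smooth in both blocks. It determines the deterministic oracle complexity of the problem up to a subpolynomial factor and shows that cutting planes with inexact inner solves are nearly optimal.
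\end{abstract}

\section{Introduction}

Gladin, Gasnikov and Dvurechensky \cite{gladin2023} extended the accuracy certificates of \cite{nor2010} to inexact oracles. Their main application is a two-level scheme for problems of the form
\[
    \min_{u}\max_{x\in X}\phi(u,x),\qquad X\subset\R^n,
\]
where $n$ is moderate and the dimension of $u$ is large. A cutting plane method chooses the dual points $x_t$. An inner method minimizes $\phi(\cdot,x_t)$ approximately, which produces an inexact cut. At the end, a certificate combines the inner solutions into a primal solution.

The cost of each level is well understood. Up to logarithms, the outer method needs $n$ cuts \cite{vaidya1996}, and a smooth inner problem with condition number $\kappa$ needs $\sqrt\kappa$ gradients \cite{nesterov2018}. A user, however, pays for both levels together. We therefore ask how many evaluations of $\phi$ and its derivatives are needed in total, by this scheme or by any other. In particular, can the two costs be added?

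We show that for deterministic methods they cannot. For $\kappa\geq n$ the answer is $(n\kappa)^{1/2+o(1)}$. For example, when $\kappa=n^2$, each level alone costs about $n$ calls, while the whole problem costs $n^{3/2+o(1)}$.

\textbf{Related literature.}
Solving every inner problem to the target accuracy costs $n\sqrt\kappa$ calls up to logarithms. This approach is analyzed in \cite{gladin2021,alkousa2023} for saddle point problems and in \cite{xu2022} for problems with few functional constraints. The closest work is that of Fomin and Gasnikov \cite{fomin2026}. For $\phi$ strongly convex in $u$, they show that accurate inner solves are unnecessary and replace the factor $n\sqrt\kappa$ by $\sqrt{n\kappa}$. If $\phi$ is an ordinary Lagrangian and one call returns the whole Jacobian of the constraints, the number of calls need not depend on $n$ at all \cite{zhanglan2022}.

The standard lower bounds for saddle point problems \cite{ouyang2021,zhang2022} use a bilinear coupling $\la x,Au\ra$ and spend a new dual direction on each call. They say nothing about the role of $n$ once the number of calls exceeds $n$, because $n+1$ calls reveal the matrix $A$. We are not aware of an earlier lower bound for the present problem that exceeds $n+\sqrt\kappa$ by more than logarithmic factors.

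Our construction starts from the resisting oracle of Nemirovski and Yudin \cite{ny1983}, a maximum of orthogonal linear forms with decreasing offsets. We smooth it by infimal convolution, as Guzm\'an and Nemirovski \cite{guzman2015} do. Letting a call advance only one of $n$ components is familiar from lower bounds for finite sums \cite{woodworth2016}. There the oracle imposes this restriction. Here the method may choose $x$ so as to mix all components, and the main work is to prevent that. The schedule by which we merge old linear forms is the counter of Bentley and Saxe \cite{bentley1980}.

\textbf{Contributions.}
\begin{itemize}
    \item We prove that, for $T\geq n$, a deterministic method making fewer than $T$ calls has worst-case error at least $nLR^2/T^{2+o(1)}$. Here $L$ is the smoothness constant in $u$ and $R$ is the radius of the primal domain (Theorem \ref{thm:main}).
    \item We deduce that the deterministic complexity is $\sqrt{n\kappa}$ up to a subpolynomial factor, and that the same lower bound holds under strong convexity. The exponent of $n$ in \cite{fomin2026} thus cannot be lowered, even at the price of an additive polynomial in $n$ (Corollary \ref{cor:complexity}).
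    \item We introduce a resisting oracle that reuses the same $n$ dual coordinates for many more than $n$ calls. It works against every local oracle and does not rely on an adversarial choice of subgradients.
\end{itemize}

Section \ref{S:problem} states the problem and records the upper bound. Section \ref{S:functions} introduces the hard functions. Section \ref{S:lower} describes the resisting oracle and gives the main results. All proofs are in the appendices.

\section{Problems with a Low-Dimensional Dual Block}\label{S:problem}

\subsection{Problem Formulation}

The norm $\|\cdot\|$ is Euclidean, inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector. A function is \textit{$L$-smooth} if its gradient is $L$-Lipschitz. We write
\[
    \Delta_n=\{w\in\R^n: w\geq0,\ \la\one,w\ra=1\},\qquad X_n=\{x\in\R^n: x\geq0,\ \la\one,x\ra\leq1\}.
\]
Let $U=\{u\in\R^d:\|u\|\leq R\}$, and let $X\subset\R^n$ be a convex compact set with nonempty interior. We study the problem
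\begin{equation}\label{eq:problem}
    \Opt=\min_{u\in U}P(u),\qquad P(u)=\max_{x\in X}\phi(u,x).
\end{equation}
The class $\F(L,V)$ consists of the functions $\phi:\R^d\times\R^n\to\R$ such that
\begin{itemize}
    \item $\phi(\cdot,x)$ is convex and $L$-smooth for every $x$;
    \item $\phi(u,\cdot)$ is concave and differentiable for every $u$;
    \item $\la\nabla_x\phi(u,x),x'-x''\ra\leq V$ for all $u\in U$ and $x,x',x''\in X$.
\end{itemize}
The error of a point $\hat u$ is $\eopt(\hat u)=P(\hat u)-\Opt$. It never exceeds the duality gap of a pair $(\hat u,\hat x)$ with $\hat x\in X$, so our lower bounds also apply to the gap.

\begin{definition}
    An oracle is \textit{local} if it gives the same answer at $(u,x)$ for any two functions that coincide in a neighborhood of $(u,x)$. The \textit{first-order oracle} returns $\phi(u,x)$, $\nabla_u\phi(u,x)$ and $\nabla_x\phi(u,x)$.
\end{definition}

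A deterministic method knows $U$, $X$ and the parameters of the class. It chooses each query in $\R^d\times\R^n$, and finally its output, as an arbitrary function of the preceding answers. Only oracle calls are counted. Complexity bounds refer to the worst case over the primal dimension $d$.

\subsection{Cutting Planes with Inexact Inner Solves}

The following bound is the one we aim to match.

\begin{proposition}\label{prop:upper}
    Let $\epsilon>0$ and $\Lambda=\ln\bigl(2+(V+LR^2)/\epsilon\bigr)$. There is a deterministic method that, for every $\phi\in\F(L,V)$, finds $\hat u\in U$ with $\eopt(\hat u)\leq\epsilon$ using
    \[
        O\Bigl(n\Lambda^2+\Lambda^{3/2}\sqrt{nLR^2/\epsilon}\Bigr)
    \]
    calls to the first-order oracle.
\end{proposition}

A bound of this form is due to \cite{fomin2026} in the strongly convex case, and we do not claim it as new. Appendix \ref{proof:upper} gives a short proof in our setting. The method there is the two-level scheme of \cite{gladin2023} with warm-started inner runs.

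\section{Hard Functions and Their Properties}\label{S:functions}

\subsection{Linear Forms with Vector Offsets}

A \textit{piece} is a pair $(p,b)\in\R^d\times\R^n$ with \textit{slope} $p$ and \textit{offset} $b$. Fix $\nu>0$. For a finite nonempty set $\A$ of pieces, put
\begin{equation}\label{eq:hard}
    \phi_\A(u,x)=\max_{(p,b)\in\conv\A}\ \min_{w\in\Delta_n}\Bigl\{\la p,u\ra-\frac12\|p\|^2+\la w,x+b\ra+\frac\nu2\|w\|^2\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:structure}
    The function $\phi_\A$ is convex and $1$-smooth in $u$, and concave and $\nu^{-1}$-smooth in $x$. Fix $(u,x)$, and let $\bar p=\nabla_u\phi_\A(u,x)$ and $w=\nabla_x\phi_\A(u,x)$. Define the \emph{score} of an arbitrary piece and the \emph{top score} by
    \[
        s(p,b)=\la p,u-\bar p\ra+\la w,b\ra,\qquad \sigma=\max_{(p,b)\in\A}s(p,b).
    \]
    Then $w\in\Delta_n$ and the following statements hold.
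    \begin{enumerate}
        \item[(i)] There are $\bar b\in\R^n$ and $c\in\R$ such that $(\bar p,\bar b)$ is a convex combination of pieces of $\A$ with score $\sigma$, and $|x_j+\bar b_j-c|\leq\nu$ whenever $w_j>0$.
        \item[(ii)] If $\A'\supseteq\A$ is finite and all pieces of $\A'\setminus\A$ have score less than $\sigma$, then $\phi_{\A'}=\phi_\A$ in a neighborhood of $(u,x)$.
    \end{enumerate}
\end{lemma}
This is proved in Appendix \ref{proof:structure}.

\begin{remark}
    The function \eqref{eq:hard} is a proximal Lagrangian. By the minimax theorem,
    \[
        \phi_\A(u,x)=\min_{y\in\R^d,\,w\in\Delta_n}\Bigl\{f(y,w)+\la x,w\ra+\frac12\|y-u\|^2\Bigr\},
    \]
    where $f(y,w)=\max_{(p,b)\in\A}\{\la p,y\ra+\la b,w\ra\}+\frac\nu2\|w\|^2$. One first-order call thus amounts to an exact solution of a Lagrangian subproblem with multiplier $x$ and a proximal term in $y$.
\end{remark}

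The role of vector offsets is as follows. In the classical construction, each call reveals one piece with a slope of length $\gamma$. To keep the future pieces hidden in spite of smoothing, their scalar offsets must drop by about $\gamma^2$ per call. The total drop limits how long the oracle can resist. In \eqref{eq:hard}, a call sees an offset $b$ only through $\la w,b\ra$. If $w$ has few nonzero coordinates, it is enough to lower one coordinate of the future offsets. On the other hand, maximization over a large enough simplex equalizes the coordinates of $x+b$, so the primal objective sees only the mean of $b$. The drop then costs about $n$ times less.

\subsection{Breaking Ties}

To benefit from this, we must keep $w$ sparse although the method chooses $x$. By Lemma \ref{lem:structure}(i), a dense $w$ requires many coordinates of $x+\bar b$ to be nearly equal. A small perturbation of the newest offset rules this out if that offset has enough weight in $\bar b$ and the other contributing offsets span a space of small dimension.

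\begin{lemma}\label{lem:ties}
    Let $q\geq1$ be an integer, $E\subseteq\R^n$ a linear subspace of dimension at most $q$, $a\in\R^n$ and $\delta>0$. There is $\zeta\in[0,\delta]^n$ such that, for every $e\in E$, fewer than $2q$ coordinates of $a-\zeta+e$ have absolute value at most $\delta/(4n^3)$.
\end{lemma}
See Appendix \ref{proof:ties} for the proof.

The old offsets will in general span all of $\R^n$. Moreover, the method controls the scores of the old pieces through $u$, so it can try to make all of them contribute to $\bar b$. The construction below prevents this whenever the newest piece contributes.

\section{Lower Complexity Bound}\label{S:lower}

\subsection{Resisting Oracle}

Fix integers $n,T\geq1$ and $d\geq2T$. Set
\begin{equation}\label{eq:param1}
    \ell=\bigl\lfloor\sqrt{\log_2T}\bigr\rfloor+1,\qquad B=2^\ell,\qquad q=\ell B+1,
\end{equation}
so that $T<B^\ell$ and $q\leq4^\ell$. Let $\gamma>0$ be a parameter, and put
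\begin{equation}\label{eq:param2}
    \delta=\frac{\gamma^2}{n},\qquad \nu=\frac{\delta}{4n^4},\qquad S=3q\,2^\ell\,T\gamma^2.
\end{equation}
For $k\geq0$, an \textit{epoch of level $k$} is a set of steps $\{iB^k+1,\ldots,(i+1)B^k\}$, where $i\geq0$ is an integer.

The construction maintains a set $\A$ of pieces and a vector $a\in\R^n$. Pieces are never removed from $\A$. Each past step owns exactly one \textit{live} piece, and all other pieces are \textit{retired}.

\medskip
\textbf{Initialization:} $\A=\emptyset$ and $a=0$.

\textbf{Step} $t=1,\ldots,T$, with query $(u_t,x_t)$:
\begin{enumerate}
    \item Choose a unit vector $v_t$ orthogonal to $u_1,\ldots,u_t$ and $v_1,\ldots,v_{t-1}$.
    \item Let $E_t$ be the span of $x_t$, $\one$ and the offsets of the live pieces. Take $\zeta$ from Lemma \ref{lem:ties} applied to $q,E_t,a,\delta$. Replace $a$ by $a-\zeta$ and put $b_t=a$. Add $(-\gamma v_t,b_t)$ to $\A$ as the live piece of step $t$.
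    \item Denote the current set of pieces by $\A_t$, and answer the query according to $\phi_{\A_t}$. Put
    \[
        p_t=\nabla_u\phi_{\A_t}(u_t,x_t),\qquad w_t=\nabla_x\phi_{\A_t}(u_t,x_t),\qquad \lambda_t=-\la v_t,p_t\ra/\gamma.
    \]
    \item If $\lambda_t<1/n$, replace $a$ by $a-\delta\one$. Otherwise, choose one coordinate at which $w_t$ is largest and decrease this coordinate of $a$ by $2q\gamma^2$.
    \item For each $k\geq1$ such that $B^k$ divides $t$, in increasing order, \textit{close} the epoch of level $k$ that ends at $t$:
    \begin{enumerate}
        \item for each step of the epoch, retire its live piece $(p,b)$ and add $(p/2,a)$ as its new live piece;
        \item replace $a$ by $2a-a^{\mathrm{start}}$, where $a^{\mathrm{start}}$ was the value of $a$ immediately before the first step of the epoch.
    \end{enumerate}
\end{enumerate}
Let $\A_*$ be the final set of pieces.

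Closing an epoch gives all its live pieces a common offset, which keeps $\dim E_t$ small. The price is that their slopes are halved and the drop of $a$ over the epoch is doubled.

\subsection{Properties of the Construction}

The first lemma shows, in particular, that item 2 is well defined.

\begin{lemma}\label{lem:budget}
    The vector $a$ never increases, and $\dim E_t\leq q$ for all $t$. Every piece of $\A_*$ has the form $(-\theta\gamma v_t,b)$ for some $t$, with $2^{-\ell}\leq\theta\leq1$, $b\leq0$ and $\|b\|_1\leq S$.
\end{lemma}
The proof is in Appendix \ref{proof:budget}. The next lemma is the central step. It shows that retired pieces cannot be used to spread $w_t$.

\begin{lemma}\label{lem:sparse}
    If $\lambda_t>0$, then no piece retired before step $t$ has top score for $\phi_{\A_t}$ at $(u_t,x_t)$. If $\lambda_t\geq1/n$, then $w_t$ has fewer than $2q$ nonzero coordinates.
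\end{lemma}
We prove it in Appendix \ref{proof:sparse}. As a consequence, the small drop in item 4 hides everything that is added later.

\begin{lemma}\label{lem:consistent}
    For every $t$, the functions $\phi_{\A_*}$ and $\phi_{\A_t}$ coincide in a neighborhood of $(u_t,x_t)$.
\end{lemma}
The argument is given in Appendix \ref{proof:consistent}.

\subsection{Main Results}

For $T\geq1$ define
\[
    \Gamma(T)=32^{\,2+\sqrt{\log_2T}}.
\]
This function grows more slowly than any positive power of $T$.

\begin{theorem}\label{thm:main}
    Let $n,T\geq1$ and $d\geq2T$ be integers, let $L,R>0$, and let $X=X_n$. For every local oracle and every deterministic method that makes fewer than $T$ calls, there is $\phi\in\F(L,LR^2)$ on which the output $\hat u$ of the method satisfies
    \begin{equation}\label{eq:main}
        \eopt(\hat u)\geq\frac{\min\{n,T\}}{\Gamma(T)}\cdot\frac{LR^2}{T^2}.
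    \end{equation}
    The function can be chosen so that $\|\nabla_u\phi\|\leq LR$ everywhere and $\phi(u,\cdot)$ is $n^6LR^2$-smooth for every $u$.
\end{theorem}
The theorem is proved in Appendix \ref{proof:main}.

\begin{corollary}\label{cor:complexity}
    Let $X=X_n$, and consider a deterministic method that makes at most $N$ calls to a local oracle.
    \begin{enumerate}
        \item[(a)] Let $\kappa=LR^2/\epsilon\geq n$. If the method has error at most $\epsilon$ on $\F(L,LR^2)$, then
        \[
            N+1\geq\sqrt{n\kappa}\,/\,\Gamma(\kappa).
        \]
        Conversely, $O\bigl(\sqrt{n\kappa}\,\ln^2(2\kappa)\bigr)$ first-order calls suffice.
        \item[(b)] Let $\kappa=L/\mu\geq2n$. If the method has error at most $\mu R^2/2$ on all $\phi\in\F(L,LR^2)$ that are $\mu$-strongly convex in $u$, then
        \[
            N+1\geq\sqrt{n\kappa/2}\,/\,\Gamma(\kappa).
        \]
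    \end{enumerate}
    In neither setting is there a deterministic method with complexity
    \[
        O\bigl((n^{c_1}\sqrt\kappa+n^{C}\kappa^{c_2})\ln^{C}(2n\kappa)\bigr)
    \]
    for constants $c_1,c_2<1/2$ and $C<\infty$.
\end{corollary}
The derivation is in Appendix \ref{proof:complexity}.

\begin{remark}
    Finding the $n$ multipliers to high accuracy is about as hard as finding a primal solution. Part (b) uses only functions for which $P$ is $LR$-Lipschitz on $U$. Let $u_*$ minimize $P$ on $U$, and suppose that $\hat x\in X$ satisfies
    \[
        \Opt-\min_{u\in U}\phi(u,\hat x)\leq\frac{\mu R^2}{32\kappa^2}.
    \]
    Since $\phi(u_*,\hat x)\leq\Opt$, strong convexity places the minimizer of $\phi(\cdot,\hat x)$ on $U$ within $R/(4\kappa)$ of $u_*$. The fast gradient method approximates this minimizer within $R/(4\kappa)$ in $O(\sqrt\kappa\ln\kappa)$ calls, and the resulting point has error at most $\mu R^2/2$. Hence computing $\hat x$ takes at least $\sqrt{n\kappa/2}/\Gamma(\kappa)-O(\sqrt\kappa\ln\kappa)$ first-order calls.
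\end{remark}

\section{Conclusions}

We have determined, up to a subpolynomial factor, the deterministic oracle complexity of convex-concave problems with a smooth primal block and $n\leq\kappa$ dual variables. The dual dimension multiplies the cost of one inner solve by about $\sqrt n$. No deterministic method with local information improves by a polynomial factor on cutting planes with warm-started inexact inner solves and an accuracy certificate.

The result has the following limits.
\begin{itemize}
    \item The factor $\Gamma$ comes from the closing of epochs, and we do not know whether it can be removed. Because of it, the bound is asymptotic. It exceeds $\sqrt\kappa$ by a factor $n^{1/2-o(1)}$ when $\ln\kappa=o(\ln^2n)$, which covers all polynomial regimes. It gives nothing new for fixed $n$ and $\kappa\to\infty$.
    \item In the strongly convex case we do not capture the logarithmic dependence on the accuracy.
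    \item The hard functions are not affine in $x$, and the theorem makes no claim about functions that are.
    \item The offsets adapt to the queries in an essential way, so the proof does not apply to randomized methods. Whether randomization can beat $\sqrt{n\kappa}$ is a natural next question.
\end{itemize}

\appendix
\section{Proofs of the Proposition and the Lemmas}

\subsection{Proof of Proposition \ref{prop:upper}}\label{proof:upper}

It is enough to reach error $3\epsilon$. We use the following standard form of the fast gradient method (see, e.g., \cite{nesterov2018}) for a convex $L$-smooth function $f$. Start with $A_0=0$ and $\bar u_0=z_0\in U$. At iteration $k+1$, find $h>0$ from $Lh^2=A_k+h=:A_{k+1}$ and put
\[
    y=\frac{A_k\bar u_k+hz_k}{A_{k+1}},\qquad z_{k+1}=\operatorname{Proj}_U\bigl(z_k-h\nabla f(y)\bigr),\qquad \bar u_{k+1}=\frac{A_k\bar u_k+hz_{k+1}}{A_{k+1}}.
\]
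Then $A_k\geq k^2/(4L)$. For every $u\in U$, smoothness, convexity and the projection inequality give
\begin{align*}
    A_{k+1}f(\bar u_{k+1})&\leq A_kf(\bar u_k)+h\bigl[f(y)+\la\nabla f(y),z_{k+1}-y\ra\bigr]+\tfrac12\|z_{k+1}-z_k\|^2\\
    &\leq A_kf(\bar u_k)+hf(u)+\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2.
\end{align*}
Summation yields
\begin{equation}\label{eq:fgm}
    A_k\bigl(f(\bar u_k)-f(u)\bigr)\leq\tfrac12\|z_0-u\|^2-\tfrac12\|z_k-u\|^2.
\end{equation}

\textit{Testing a level.} Let $K=\lceil3n\ln(2+V/\epsilon)\rceil$ and $M=K+\sqrt{2KLR^2/\epsilon}$. Given $\tau\in\R$, put $Q_1=X$ and $z=0$. For $t=1,\ldots,K$, let $x_t$ be the center of gravity of $Q_t$. Run the method above on $\phi(\cdot,x_t)$ from $z_0=z$ until the first $k=k_t\geq1$ with $\phi(\bar u_k,x_t)\leq\tau+\epsilon$. Then set
\[
    u_t=\bar u_{k_t},\qquad z=z_{k_t-1},\qquad g_t=\nabla_x\phi(u_t,x_t),\qquad Q_{t+1}=\{x\in Q_t:\la g_t,x-x_t\ra\geq0\}.
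\]
If $g_t=0$, then $P(u_t)\leq\tau+\epsilon$ and the test returns $u_t$. The test is aborted if the total number of inner iterations exceeds $M$. Each inner iteration takes two calls.

Suppose that $\tau\geq\Opt$, and let $u_*$ solve \eqref{eq:problem}. Then $\phi(u_*,x_t)\leq\tau$ for all $t$, so each inner run ends by \eqref{eq:fgm}. Apply \eqref{eq:fgm} with $u=u_*$ and $k=k_t-1$. The right-hand sides telescope over $t$, which gives $\sum_t(k_t-1)^2\leq2LR^2/\epsilon$. By the Cauchy--Schwarz inequality, $\sum_tk_t\leq M$. Thus an aborted test proves $\tau<\Opt$.

Suppose that all $K$ cuts are made. Put $\theta=1/(2+V/\epsilon)$. By Gr\"unbaum's theorem \cite{grunbaum1960}, a cut through the center of gravity keeps at most a fraction $1-1/e$ of the volume. Hence $\operatorname{vol}Q_{K+1}<\theta^n\operatorname{vol}X$. If some $x\in X$ had $\min_t\la g_t,x-x_t\ra>\epsilon$, then $Q_{K+1}$ would contain $x+\theta(X-x)$, because $\theta V\leq\epsilon$. This is impossible. By the minimax theorem there is a certificate $\xi\in\Delta_K$, computable without further calls, with
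\[
    \max_{x\in X}\sum_t\xi_t\la g_t,x-x_t\ra\leq\epsilon.
\]
The test returns $\hat u=\sum_t\xi_tu_t$. Convexity in $u$ and concavity in $x$ give $P(\hat u)\leq\tau+2\epsilon$.

\textit{Bisection.} Make one call at $(0,x)$ with some $x\in X$. Let $\tau_-$ be the minimum over $U$ of the linearization of $\phi(\cdot,x)$ at $0$, attained at $u'$. Then
\[
    \tau_-\leq\Opt\leq P(u')\leq\tau_+:=\tau_-+LR^2/2+V.
\]
Test the midpoint of $[\tau_-,\tau_+]$. Make it the new $\tau_-$ if the test is aborted, and the new $\tau_+$ otherwise. At all times $\tau_-\leq\Opt$, and we hold a point with $P\leq\tau_++2\epsilon$. After $O(\Lambda)$ tests we have $\tau_+-\tau_-\leq\epsilon$. The total number of calls is $O(\Lambda M)$. \qed

\subsection{Proof of Lemma \ref{lem:structure}}\label{proof:structure}

The expression in braces in \eqref{eq:hard} is continuous, concave in $(p,b)$ and convex in $w$. Both domains are convex and compact. It therefore has a saddle point $((\bar p,\bar b),w)$, and the two operations in \eqref{eq:hard} can be interchanged.

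The function $H(z)=\min_{w\in\Delta_n}\{\la w,z\ra+\frac\nu2\|w\|^2\}$ is concave. For fixed $x$, the function $\phi_\A(\cdot,x)$ is the conjugate of
\[
    p\mapsto\tfrac12\|p\|^2-\max\{H(x+b):(p,b)\in\conv\A\},
\]
where the maximum over the empty set is $-\infty$. This function is closed and $1$-strongly convex. So $\phi_\A(\cdot,x)$ is convex and $1$-smooth, and $\bar p$ is unique and equals its gradient. Similarly, for fixed $u$,
\[
    \phi_\A(u,x)=\min_{w\in\Delta_n}\Bigl\{\la w,x\ra+\frac\nu2\|w\|^2+G(w)\Bigr\}
\]
with a finite convex function $G$. So $\phi_\A(u,\cdot)$ is concave and $\nu^{-1}$-smooth, and $w$ is unique and equals its gradient. A limit of saddle points is a saddle point. Together with compactness and uniqueness, this shows that $(\bar p,w)$ depends continuously on $(u,x)$.

By the first-order optimality conditions, a feasible pair $((\bar p,\bar b),w)$ is a saddle point if and only if
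\begin{itemize}
    \item $(\bar p,\bar b)$ maximizes the linear function $s$ over $\conv\A$, and
    \item there is $c$ with $x_j+\bar b_j+\nu w_j\geq c$ for all $j$, with equality whenever $w_j>0$.
\end{itemize}
Since $0\leq w_j\leq1$, this proves (i).

For (ii), the scores and the top score computed from $\phi_\A$ are continuous in $(u,x)$. The finitely many strict inequalities therefore persist in a neighborhood. There, every saddle point for $\A$ satisfies the two conditions for $\A'$ as well, so the saddle values agree. \qed

\subsection{Proof of Lemma \ref{lem:ties}}\label{proof:ties}

We may assume $n\geq2q$, since otherwise there is nothing to prove. Put $\eta=\delta/(4n^3)$, draw $\zeta$ uniformly from $[0,\delta]^n$, and write $y=a-\zeta$. Call a set $I$ of $2q$ indices \textit{bad} if there is $e\in E$ with $|y_i+e_i|\leq\eta$ for all $i\in I$.

Fix $I$, and let $r\leq q$ be the dimension of the projection of $E$ onto the coordinates in $I$. Write a basis of this projection as the columns of a matrix, and choose a set $J\subset I$ of $r$ rows with the largest absolute determinant. By Cramer's rule, there are coefficients $c_{ij}\in[-1,1]$ with
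\[
    e_i=\sum_{j\in J}c_{ij}e_j\qquad\text{for all }e\in E,\ i\in I.
\]
For $r=0$ this holds with $J=\emptyset$. If $I$ is bad, then
\[
    \Bigl|y_i-\sum_{j\in J}c_{ij}y_j\Bigr|\leq(r+1)\eta\leq n\eta\qquad\text{for all }i\in I\setminus J.
\]
Conditionally on $(\zeta_j)_{j\in J}$, these are at least $q$ independent events. Each has probability at most $2n\eta/\delta=1/(2n^2)$. There are at most $n^{2q}$ sets $I$, so the probability that some set is bad is at most $2^{-q}<1$. \qed

\subsection{Proof of Lemma \ref{lem:budget}}\label{proof:budget}

Items 2 and 4 do not increase $a$. If $a$ has not increased before a closing, then $a\leq a^{\mathrm{start}}$, and so $2a-a^{\mathrm{start}}\leq a$. By induction, $a$ never increases.

For $0\leq t\leq T$, write $t=\sum_{k=0}^{\ell-1}t_kB^k$ with digits $0\leq t_k\leq B-1$. The steps $1,\ldots,t$ split into $t_k$ epochs of level $k$, for $k=\ell-1,\ldots,0$. We call this the \textit{partition of $t$}. After step $t$, the live pieces of each of these epochs share one offset. Indeed, an epoch of level $0$ has only one live piece. An epoch of higher level has been closed, and no larger epoch containing it has been closed yet. Applying this to $t-1$ gives
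\[
    \dim E_t\leq\ell(B-1)+2\leq q.
\]

Items 2 and 4 of one step change $a$ by at most $\gamma^2+2q\gamma^2\leq3q\gamma^2$ in the $\ell_1$ norm. An epoch of level $k\geq1$ consists of $B$ epochs of level $k-1$, and its closing doubles their total change. By induction, an epoch of level $k$, up to and including its own closing, changes $a$ by at most $2^kB^k\cdot3q\gamma^2$. Summing over the partition of $T$ shows that the final vector satisfies $\|a\|_1\leq S$. Every offset was the value of $a$ at some moment. Hence $b\leq0$ and $\|b\|_1\leq S$.

Finally, the slope of the live piece of a step is halved at most once for each level $1,\ldots,\ell-1$. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}\label{proof:sparse}

Let $s_t$ and $\sigma_t$ be the score and the top score for $\phi_{\A_t}$ at $(u_t,x_t)$. Take $\bar b$, $c$ and the convex combination from Lemma \ref{lem:structure}(i). The newest piece $(-\gamma v_t,b_t)$ is the only piece of $\A_t$ whose slope is not orthogonal to $v_t$. Its weight in the combination is therefore $\lambda_t$, and in particular $0\leq\lambda_t\leq1$. Since $\la v_t,u_t\ra=0$,
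\begin{equation}\label{eq:newest}
    \sigma_t\geq s_t(-\gamma v_t,b_t)=\la w_t,b_t\ra-\gamma^2\lambda_t,\qquad\text{with equality if }\lambda_t>0.
\end{equation}

Assume $\lambda_t>0$. Let $(p,b)$ be a piece retired at an earlier closing, and let $(p/2,a')$ be the piece that replaced it. The latter belongs to $\A_t$, whether or not it is still live. The offset $b$ was a value of $a$ during the epoch being closed, so $b\leq a^{\mathrm{start}}$. The closing set $a$ to $2a'-a^{\mathrm{start}}$, and $a$ has not increased since. Thus
\[
    b_t\leq2a'-a^{\mathrm{start}}\leq2a'-b.
\]
Linearity of the score, $w_t\geq0$ and the equality in \eqref{eq:newest} now give
\[
    s_t(p,b)=2s_t(p/2,a')-\la w_t,2a'-b\ra\leq2\sigma_t-\la w_t,b_t\ra=\sigma_t-\gamma^2\lambda_t<\sigma_t.
\]
This proves the first claim.

Assume $\lambda_t\geq1/n$. By the first claim, only live pieces occur in the convex combination, so $\bar b-\lambda_tb_t\in E_t$. As $x_t$ and $\one$ also lie in $E_t$,
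\[
    \lambda_t^{-1}(x_t+\bar b-c\one)=b_t+e\qquad\text{for some }e\in E_t.
\]
By Lemma \ref{lem:structure}(i), on the support of $w_t$ the coordinates of this vector have absolute value at most $n\nu=\delta/(4n^3)$. By the choice of $\zeta$ in item 2, there are fewer than $2q$ such coordinates. \qed

\subsection{Proof of Lemma \ref{lem:consistent}}\label{proof:consistent}

Fix $t$ and keep the notation $s_t,\sigma_t$. We first show that, at every moment after item 4 of step $t$,
\begin{equation}\label{eq:below}
    \la w_t,a\ra<\sigma_t.
\end{equation}
Before item 4 we have $a=b_t$. If $\lambda_t<1/n$, item 4 decreases $\la w_t,a\ra$ by $\gamma^2/n>\gamma^2\lambda_t$. Otherwise, the largest coordinate of $w_t$ exceeds $1/(2q)$ by Lemma \ref{lem:sparse}, and the decrease is more than $\gamma^2\geq\gamma^2\lambda_t$. In both cases \eqref{eq:below} follows from \eqref{eq:newest}. It stays true because $a$ never increases.

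We now show, by induction on the order of insertion, that every piece added after the answer at step $t$ has score $s_t$ less than $\sigma_t$.

Consider the piece $(-\gamma v_r,b_r)$ added in item 2 of a step $r>t$. The vector $v_r$ is orthogonal to $u_t$. It is also orthogonal to $p_t$, which lies in the span of $v_1,\ldots,v_t$. So the score equals $\la w_t,b_r\ra$, which is less than $\sigma_t$ by \eqref{eq:below}.

Consider a piece $(p/2,a)$ that replaces $(p,b)$ at a closing. We have $s_t(p,b)\leq\sigma_t$, either because $(p,b)\in\A_t$ or by the induction hypothesis. Also $a\leq b$, since $b$ is an earlier value of $a$. Using \eqref{eq:below}, we obtain
\[
    s_t(p/2,a)=\tfrac12s_t(p,b)+\la w_t,a-\tfrac12b\ra\leq\tfrac12\sigma_t+\tfrac12\la w_t,a\ra<\sigma_t.
\]
Lemma \ref{lem:structure}(ii) completes the proof. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:complexity}}\label{proof:main}

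We first fix $\gamma$ and check that the rescaled functions belong to the class. We then run the method against the resisting oracle and estimate its error.

\subsection{Choice of Parameters}

Keep \eqref{eq:param1} and \eqref{eq:param2}, and put
\[
    m=\min\{n,T\},\qquad \alpha=\frac{2^{-\ell}}{\sqrt T},\qquad \beta=\frac{6q\,2^\ell\,T}{m},\qquad \gamma=\frac{\alpha}{2\beta}.
\]
Then $\beta\geq1$, $\gamma\leq1$, and
\[
    S=\frac{m\beta\gamma^2}{2}=\frac{m\alpha^2}{8\beta}\leq1,\qquad \frac S\gamma=\frac{m\alpha}{4}\leq\frac{\sqrt n}{4}.
\]
For each set $\A$ that arises in the construction, define
\[
    \Phi_\A(u,x)=LR^2\,\phi_\A(u/R,\,Sx).
\]
By Lemma \ref{lem:structure}, $\Phi_\A$ is convex and $L$-smooth in $u$ and concave in $x$. All slopes have length at most $\gamma$, so $\|\nabla_u\Phi_\A\|\leq LR$. The gradient in $x$ is $LR^2Sw$ with $w\in\Delta_n$, and $\la w,x'-x''\ra\leq1$ for $x',x''\in X_n$. Hence $\Phi_\A\in\F(L,LR^2)$. Its smoothness constant in $x$ is at most
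\[
    LR^2S^2/\nu=4n^5LR^2(S/\gamma)^2\leq n^6LR^2.
\]

\subsection{Error of the Output}

Run the method. When it makes its $t$-th query $(u,x)$, perform step $t$ of the construction with $(u_t,x_t)=(u/R,Sx)$, and return the answer of the oracle for $\Phi_{\A_t}$ at $(u,x)$. The method stops after fewer than $T$ calls with an output $\hat u$. Perform the remaining steps with $(u_t,x_t)=(\hat u/R,0)$. In particular, $u_T=\hat u/R$.

By Lemma \ref{lem:consistent} and locality, all answers are also the answers for $\phi:=\Phi_{\A_*}$. Since the method is deterministic, it outputs $\hat u$ on $\phi$. Let $P$ be the primal objective of $\phi$.

To bound $P(\hat u)$ from below, take $x=-b_T/S$, which lies in $X_n$ by Lemma \ref{lem:budget}. In \eqref{eq:hard}, choose the piece $(-\gamma v_T,b_T)$. Since $\la v_T,u_T\ra=0$ and $\|w\|^2\geq1/n$ on $\Delta_n$,
\begin{equation}\label{eq:lowerP}
    \frac{P(\hat u)}{LR^2}\geq-\frac{\gamma^2}{2}+\frac{\nu}{2n}.
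\end{equation}

To bound $\Opt$ from above, take $u^\circ=RT^{-1/2}\sum_{t=1}^Tv_t\in U$. By Lemma \ref{lem:budget}, every $(p,b)\in\conv\A_*$ satisfies $\la p,u^\circ/R\ra\leq-\alpha\gamma$ and $b\leq0$. In \eqref{eq:hard}, choose $w=\one/n$. Then $\la w,Sx+b\ra\leq S/n$ for all $x\in X_n$, and so
\begin{equation}\label{eq:upperP}
    \frac{\Opt}{LR^2}\leq\frac{P(u^\circ)}{LR^2}\leq-\alpha\gamma+\frac Sn+\frac{\nu}{2n}.
\end{equation}

Both $S/n$ and $\gamma^2/2$ are at most $\beta\gamma^2/2$. Subtracting \eqref{eq:upperP} from \eqref{eq:lowerP} gives
\[
    \frac{\eopt(\hat u)}{LR^2}\geq\alpha\gamma-\beta\gamma^2=\frac{\alpha^2}{4\beta}=\frac{m}{24\,q\,8^\ell\,T^2}.
\]
Finally, $q\leq4^\ell$ and $\ell\leq1+\sqrt{\log_2T}$ imply $24\,q\,8^\ell\leq32^{\ell+1}\leq\Gamma(T)$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:complexity}}\label{proof:complexity}

(a) Put $T=N+1$. If $T\geq\kappa$, then $T\geq\sqrt{n\kappa}$. Otherwise $\Gamma(T)\leq\Gamma(\kappa)$, and Theorem \ref{thm:main} gives
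\[
    T^2\geq\kappa\min\{n,T\}/\Gamma(\kappa).
\]
For $T\geq n$ this means $T\geq\sqrt{n\kappa/\Gamma(\kappa)}$. For $T<n$ it means $T\geq\kappa/\Gamma(\kappa)$. Both bounds are at least $\sqrt{n\kappa}/\Gamma(\kappa)$. The converse is Proposition \ref{prop:upper} with $V=LR^2$ and $n\leq\sqrt{n\kappa}$.

(b) Let $\phi\in\F(L/2,LR^2/2)$ have primal objective $P$ and optimal value $\Opt$. Since $\mu\leq L/2$, the function $\phi(u,x)+\frac\mu2\|u\|^2$ belongs to $\F(L,LR^2)$ and is $\mu$-strongly convex in $u$. A local oracle for it is a local oracle for $\phi$. Applied to this function, the method returns $\hat u$ with
\[
    P(\hat u)\leq P(\hat u)+\frac\mu2\|\hat u\|^2\leq\min_{u\in U}\Bigl\{P(u)+\frac\mu2\|u\|^2\Bigr\}+\frac{\mu R^2}{2}\leq\Opt+\mu R^2.
\]
Now apply (a) with $L/2$ in place of $L$ and $\epsilon=\mu R^2$, and use $\Gamma(\kappa/2)\leq\Gamma(\kappa)$.

For the last claim, fix $r\geq2$ with $r(1/2-c_2)\geq C$, put $\kappa=n^r$, and let $n\to\infty$. The stated complexity is then at most $n^{\max\{c_1,0\}+o(1)}\sqrt\kappa$, whereas (a) and (b) require $n^{1/2-o(1)}\sqrt\kappa$ calls. \qed

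\begin{thebibliography}{99}
\bibitem{xu2022}
Xu, Y.: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282 (2020)
\end{thebibliography}

\end{document}
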